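# Sharing One Index for All Purposes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple purpose locality sensitive hashing (mp-LSH), introduced by Pronobis et al., searches $N$ samples under a weighted sum of L2, cosine, and inner product dissimilarities over $G$ feature groups, with the weights chosen at query time. The search guarantee proved for its recommended variant covers pure inner product search, requires an additive gap of $0.2105$, and gives no worst-case sublinear time bound. We prove a multiplicative guarantee for all weights, all distance scales, and every factor $c>1$. For $G=o(\log N)$ groups of arbitrary dimension, one index attains the time–space trade-off of optimal hashing for a *fixed* Euclidean distance, for example the query exponent $1/(2c-1)$. For $G=O(\log N)$, we obtain an arbitrarily small query exponent in polynomial space, and an exponent below one in almost linear space. Without cosine terms, the fixed-distance trade-off holds for every $G$, up to an additive error $O(1/\log N)$. Two lower bounds, one for data-independent hashing and one conditional, explain the restrictions on $G$.

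## I. Introduction

Large collections are often indexed before anyone knows how they will be searched. One user of a video archive cares about color, another about sound, and a third wants items that resemble an example and also fit a preference vector. Locality sensitive hashing (LSH) performs approximate nearest neighbor search (ANNS) in sublinear time [2], [3], but it needs the dissimilarity when the index is built.

Pronobis et al. [1] formalized this difficulty through the multiple purpose (MP) dissimilarity, a weighted sum of squared L2, cosine, and inner product (IP) terms. Their vector augmentation scheme is locality sensitive [1, Theorem 1]. However, it excludes the cosine terms, and its exponent for L2 search tends to one as the search radius $S_0$ shrinks. Their recommended scheme, mp-LSH-CAT, approximates the MP dissimilarity with a bias of up to $0.421$. Its $c$-ANNS guarantee [1, Theorem 4] is proved for pure IP search with $cS_0>S_0+0.2105$, and its running time depends on an expansion constant of the data. The bias alone can be removed by inverting the collision probability, but this gives neither a multiplicative guarantee nor a time bound.

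Later work has not closed this gap. The asymmetric schemes of Lei et al. [4] and Hu and Li [5] accept one weight per coordinate, even a negative one. They need a bounded domain, and for non-uniform weights their exponents also tend to one at small radii. The method of [6] needs a finite list of weight vectors in advance, and the dimension reduction of [7] has additive error. Recent multi-metric indexes are built from greedy permutations [8], a tool for low intrinsic dimension, or are evaluated empirically [9]. One can also build an index for every point of a geometric grid of weights. This requires a bound on the weight ratios, and already costs a factor $(\log N)^{\Theta(G)}$ when the ratios are polynomial in $N$.

We propose three methods, none of which makes an assumption on weight ratios, spread, or intrinsic dimension.

The first and main method, mp-LSH with multi-level trees (mp-LSH-MT), reduces search with query-time weights to ordinary Euclidean search. For $G=o(\log N)$, it loses nothing in the exponents of time and space (Theorems 1 and 2). To our knowledge, no such guarantee was known for unrestricted nonnegative weights.

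The second, mp-LSH with lopsided splits (mp-LSH-LS), keeps the space almost linear and the query time polynomially sublinear for every $G=O(\log N)$ (Theorem 3). The closest earlier results are those of Chan [10] for orthogonal range searching and of Gajulapalli et al. [11] for partial match. They concern $O(\log N)$ scalar coordinates, whereas each of our groups is a Euclidean space of arbitrary dimension.

The third, mp-LSH with group merging (mp-LSH-GM), handles any number of groups when there are no cosine terms (Theorem 4). It covers the settings of both Theorems 1 and 4 of [1], with the fixed-distance exponents and without the gap $0.2105$.

Several ingredients are borrowed. Multi-level structures go back to range trees [12], and trees of random hyperplanes are analyzed in [13]. The alternative between finding a dense ball and hashing appears in [2], [14]. Large fan-out, lopsided splits in random coordinates, and tables for few active coordinates come from [10]. Our contribution is a way to locate the scale of each high-dimensional group at a cost of a constant factor per group, on top of an arbitrarily small power of $N$.

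## II. Background

Let $\mathcal X\subset\mathbb R^L$ be a pool of $N$ samples, with repetitions allowed. For a given query, $\mathcal L(x)\ge0$ denotes its dissimilarity to $x$. Norms are Euclidean, $\log$ has base 2, and a semicolon stacks vectors. We count operations and words on a real RAM. The notation $\tilde O$ hides factors polynomial in the dimension and in $\log N$. Queries are independent of the randomness of the index.

**Definition 1** ($c$-ANNS). Given $S_0>0$, if some sample has $\mathcal L(x)\le S_0$, report a sample with $\mathcal L(x)\le cS_0$ with probability at least $2/3$.

**Definition 2** (scale-free $c$-ANNS). Report a sample with $\mathcal L(x)\le c\min_{y\in\mathcal X}\mathcal L(y)$ with probability at least $2/3$.

A solution to the second problem solves the first for all $S_0$. Reported samples can be evaluated directly. Hence, by aborting slow runs and using $O(\log(1/\varepsilon))$ independent copies, we can turn expected time into worst-case time and lower the failure probability to $\varepsilon$.

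**Proposition 1** [3]. *Fix $c>1$ and $\rho_q,\rho_u\ge0$ with*
$$c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}\ge\sqrt{2c-1}.\tag{1}$$
*For $n$ points in $\mathbb R^d$ and a fixed $S_0$, $c$-ANNS under the squared L2 distance is possible with space $n^{1+\rho_u+o(1)}+O(dn)$ and query time $n^{\rho_q+o(1)}+dn^{o(1)}$.*

Our $c$ is the $c^2$ of [3], where the trade-off is also shown to be tight in a model of hashing-based search. Its balanced point is $\rho_q=\rho_u=1/(2c-1)$. The index of Proposition 1 is built in polynomial time, and so are ours, in expectation.

**Proposition 2** (sign-LSH) [15]. *For a standard Gaussian vector $a$, the map $v\mapsto\mathrm{sign}(a^\top v)$ separates two nonzero vectors with probability equal to their angle divided by $\pi$.*

We use two elementary identities. For $t_i\ge0$ with $t=\sum_it_i>0$ and $\bar u=\sum_it_iu_i/t$,
$$\sum_it_i\|u_i-x\|^2=t\|\bar u-x\|^2+\sum_it_i\|u_i-\bar u\|^2.\tag{2}$$
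For $\|q\|,\|x\|\le1$, the augmentations $q^\flat=(q;0;\sqrt{1-\|q\|^2})$ and $x^\sharp=(x;\sqrt{1-\|x\|^2};0)$ of [16] satisfy
$$\|q^\flat-x^\sharp\|^2=2(1-q^\top x).\tag{3}$$

## III. Proposed Methods and Theory

### A. Problem Setting

We keep the setting of [1]. Samples $x=(x_1;\dots;x_G)$ and query vectors $q^{(1)},\dots,q^{(W)}$ lie in the unit ball. The MP dissimilarity is
$$\mathcal L_{\rm mp}(x)=\sum_{w=1}^W\sum_{g=1}^G\Big\{\gamma_g^{(w)}\|q_g^{(w)}-x_g\|^2+2\eta_g^{(w)}\Big(1-\frac{q_g^{(w)\top}x_g}{\|q_g^{(w)}\|\|x_g\|}\Big)+2\lambda_g^{(w)}\big(1-q_g^{(w)\top}x_g\big)\Big\}.$$
The weights are nonnegative, sum to one, and arrive with the query. Cosines that receive positive weight are assumed to be defined. We omit the time $O(WL)$ for reading the query.

It is convenient to work with points $x=(x_1;\dots;x_m)\in\mathbb R^d$ consisting of $m$ *blocks*, and with the *weighted distance*
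$$D(x)=\sum_{j=1}^m\omega_j\|u_j-x_j\|^2.$$
Here the query $(u,\omega)\in\mathbb R^d\times\mathbb R_{\ge0}^m$ is arbitrary. Since $\omega$ can be rescaled, an index for $S_0=1$ serves every $S_0$.

**Lemma 1.** *There is a query-independent map of the samples to $m=3G$ blocks, of total dimension at most $5L$, under which every MP dissimilarity equals $D+s$ for a weighted distance $D$ and a constant $s\ge0$.*

(Proof) Map $x_g$ to the three blocks $x_g$, $x_g/\|x_g\|$ (zero if $x_g=0$), and $x_g^\sharp$. By (3), every term of $\mathcal L_{\rm mp}$ is a weighted squared distance in one of these blocks. Merge the terms of each block by (2). ∎

Because $s\ge0$, a scale-free $c$-approximation for $D$ is also one for $\mathcal L_{\rm mp}$. The next lemma is a weighted counterpart of the reduction from nearest to near neighbors [2].

**Lemma 2.** *Fix $c>1$ and $\epsilon>0$. An index for $c$-ANNS under all weighted distances yields one for scale-free $(1+\epsilon)c$-ANNS, with space and query time multiplied by $\tilde O(1)$.*

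(The proof is in Appendix A.)

### B. Multiple Purpose LSH with Multi-level Trees (mp-LSH-MT)

Our first method treats the blocks one after another. For the current block and the current set of samples, it stores a ball that contains most of the set.

If the query's tolerance in this block is small compared with the radius of the ball, or with the query's distance from its center, a sign hash discards a constant fraction of the samples at little risk. Otherwise, the relevant samples form a prefix in the order of distance from the center, and this prefix is passed to the next block. The sets that survive all blocks have bounded weighted diameter, so a short list of rounded weight vectors serves every query that reaches them.

**Theorem 1.** *Let $c>1$, $\rho\in[0,1]$, and $U,V\ge1$. Suppose that any $n\le N$ points in $\mathbb R^{d+1}$ admit an index for $c$-ANNS under the squared L2 distance with space $Un$ and query time $Vn^\rho$. For $\alpha,\zeta\in(0,1]$ and an integer $b\ge2$, put*
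$$\Lambda_1=N^\zeta(2e^2/\zeta)^{\zeta m},\qquad\Lambda_2=N^\alpha(1-b^{-\alpha})^{-m}.$$
*Then one index performs $(1+\zeta)c$-ANNS under all weighted distances on $m$ blocks, with*
$$\text{space }\ \tilde O\Big(UN^{1+\alpha+\zeta}\Big(\frac{C_0b}{\alpha^2\zeta^4}\Big)^m\Big)\quad\text{and query time }\ \tilde O\big(V\Lambda_1\Lambda_2^{1-\rho}N^\rho\big),$$
*where $C_0$ is an absolute constant.*

(The proof is in Appendix C.)

For $m\le\log N$, the choice $b=2$, $\alpha=\zeta=m/\log N$ gives an overhead of $(2\log N/m)^{O(m)}$. This is polylogarithmic for a fixed number of groups. The Euclidean index is a black box, so improvements such as [17] carry over. With Proposition 1, we obtain our main result.

**Theorem 2.** *Fix $c>1$ and $\delta>0$. One index performs scale-free $c$-ANNS for all MP dissimilarities within the following bounds.*

*(a) For every pair $(\rho_q,\rho_u)$ satisfying (1), there is $\kappa>0$ such that, for $G\le\kappa\log N$, the space is $\tilde O(N^{1+\rho_u+\delta})$ and the query time is $\tilde O(N^{\rho_q+\delta})$.*

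*(b) For every constant $C$ and $G\le C\log N$, the space is polynomial and the query time is $\tilde O(N^\delta)$.*

(Proof) We apply Lemma 1, Theorem 1 with a factor $c_0<c$, and Lemma 2 with $\epsilon=\zeta$. The constant $\zeta$ is always taken small enough that $(1+\zeta)^2c_0\le c$.

(a) We may assume $\rho_q+\delta<1$, since a linear scan suffices otherwise. Choose $c_0\in(1,c)$ so close to $c$ that $(\rho_q+\delta/4,\rho_u+\delta/4)$ satisfies (1) for $c_0$. Proposition 1 gives $U=O(dN^{\rho_u+\delta/2})$, $V=O(d)$, and $\rho=\rho_q+\delta/2$. Take $b=2$ and $\alpha=\zeta\le\delta/8$. The overheads in both space and time are then at most $N^{\delta/4}C_1^m$, for a constant $C_1$ depending on $\zeta$. Choose $\kappa$ with $C_1^{3\kappa\log N}\le N^{\delta/4}$.

(b) Assume $\delta\le1$. Proposition 1 with $c_0=\sqrt c$ and $\rho_q=0$ gives a polynomial $U$, $V=O(d)$, and $\rho=\delta/4$. Take $\alpha=\delta/8$. Since $m\le3C\log N$, a large constant $b$ gives $\Lambda_2\le N^{\delta/4}$, and a small constant $\zeta$ gives $\Lambda_1\le N^{\delta/4}$. The space is polynomial. ∎

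In particular, when $G=o(\log N)$, part (a) applies to every $c$, every $\delta$, and the whole curve (1).

### C. Multiple Purpose LSH with Lopsided Splits (mp-LSH-LS)

The polynomial in Theorem 2(b) can have a large degree. Our second method saves memory by using balls that contain almost all of the samples. If the query is sensitive to many blocks, hashing a random block makes progress. If it is sensitive to few, then for most samples nearly all blocks can be fused into one by vector augmentation. Theorem 1 is then applied to the few blocks that remain.

**Theorem 3.** *For all $c>1$, $\delta>0$, and $C>0$, there is $\xi_0>0$ such that, for $G\le C\log N$, one index performs scale-free $c$-ANNS for all MP dissimilarities with space $\tilde O(N^{1+\delta})$ and query time $\tilde O(N^{1-\xi_0})$.*

(The proof is in Appendix D.)

### D. Multiple Purpose LSH with Group Merging (mp-LSH-GM)

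Without cosine terms, the constraint $\|x\|\le1$ allows groups to be merged at random.

**Theorem 4.** *Fix $c$, $\delta$, $\rho_q$, and $\rho_u$ as in Theorem 2(a), and let $G$ be arbitrary. Within the space and time of Theorem 2(a), one index answers every query with all $\eta_g^{(w)}=0$ by a sample that satisfies, with probability at least $2/3$,*
$$\mathcal L_{\rm mp}(x)\le c\min_{y\in\mathcal X}\mathcal L_{\rm mp}(y)+O(1/\log N).$$

(Proof) Put $\bar\gamma_g=\sum_w\gamma_g^{(w)}$ and $\bar\lambda=\sum_{w,g}\lambda_g^{(w)}$. Define $p$ by $p_g=\sum_w\lambda_g^{(w)}q_g^{(w)}/\bar\lambda$, with $p=0$ if $\bar\lambda=0$. Then $\|p\|\le\sum_g\|p_g\|\le1$. By (2) and (3), for suitable $\bar q_g$ and $s\ge0$,
$$\mathcal L_{\rm mp}(x)=\sum_g\bar\gamma_g\|\bar q_g-x_g\|^2+\bar\lambda\|p^\flat-x^\sharp\|^2+s.$$

At preprocessing, draw a uniformly random map $h$ from the groups to $M=\lceil\kappa\log N\rceil$ buckets. Each nonempty bucket forms one block, and $x^\sharp$ forms one more. At query time, put
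$$\omega_j=\sum_{g:\,h(g)=j}\bar\gamma_g,\qquad\mathrm{err}(x)=\sum_g(\omega_{h(g)}-\bar\gamma_g)\|x_g\|^2\ge0.$$
By (2), $\mathcal L_{\rm mp}+\mathrm{err}$ is a weighted distance on these blocks plus a nonnegative constant. For large $N$ there are at most $3\kappa\log N$ blocks, so the index in the proof of Theorem 2(a) minimizes this sum up to the factor $c$.

Let $x^*$ minimize $\mathcal L_{\rm mp}$. We have $\mathbb E\,\mathrm{err}(x^*)\le\|x^*\|^2/M\le1/M$. Hence, with probability at least $\frac12\cdot\frac23$, the answer satisfies $\mathcal L_{\rm mp}(x)\le c(\mathcal L_{\rm mp}(x^*)+2/M)$. Return the best answer of three independent copies. ∎

Applying Theorem 4 with a slightly smaller factor gives $c$-ANNS with the exponents (1), up to $\delta$, whenever $S_0\log N\to\infty$. This includes every constant $S_0>0$.

### E. Memory Requirement

The space in Theorem 1 is exponential in the number of groups. We give two reasons for this dependence.

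A *list-of-points index* [3] draws sets $A_1,A_2,\dots$ and a rule that assigns a set of indices to each query, both independently of the data. It stores the lists $A_i\cap\mathcal X$, and its answer must come from a list assigned to the query. Its space is the total length of the lists. Its query time is the number of assigned lists plus their total length.

**Theorem 5.** *Let $36\le G\le\log N$, and let $c>1$ be arbitrary. Any list-of-points index for scale-free $c$-ANNS under all MP dissimilarities, with expected space $\Sigma$ and expected query time $Q$, satisfies*
$$\Sigma\,Q\ge\tfrac18N\,2^{G/35}.$$

(The proof, in Appendix E, follows the hypercontractive method of [3], [18].)

The balanced exponents in (1) tend to zero as $c$ grows. Thus, for $G=\kappa\log N$ with any fixed $\kappa\in(0,1]$, this model cannot attain them for all $c$. Theorem 5 does not cover data-dependent indexes such as ours.

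The second reason applies to all indexes, but is conditional. The Orthogonal Vectors Conjecture (OVC) states that for every $\varepsilon>0$ there is $C'$ such that no randomized $O(n^{2-\varepsilon})$-time algorithm detects an orthogonal pair between two lists of $n$ vectors in $\{0,1\}^{C'\log n}$. It follows from the randomized Strong Exponential Time Hypothesis [19]. The next statement is the known hardness of partial match (see [11]), translated to our setting.

**Proposition 3.** *Assume OVC. For all $a\ge1$ and $\xi\in(0,1)$ there is $C$ such that, for $G=L=C\log N$ and any $c$, scale-free $c$-ANNS under all MP dissimilarities is impossible with preprocessing time $\tilde O(N^a)$ and query time $\tilde O(N^{1-\xi})$.*

(Proof) Map each $y$ in the first list to the sample $(\mathbf1+y)/(2\sqrt G)$. Map each $y'\ne0$ in the second list to the query $\mathbf1/(2\sqrt G)$ with L2 weights proportional to $y'$. The dissimilarity vanishes exactly when $y\perp y'$. Cut the first list into pools of size $N=n^{1/(2a)}$, and send every query to every pool with amplified success probability. This takes time $\tilde O(n^{3/2}+n^{2-\xi/(2a)})$, with $G=2aC'\log N$. ∎

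Under OVC, polynomial preprocessing with a query exponent below one is therefore impossible for $G=\omega(\log N)$. Theorems 2 and 3 achieve it for $G=O(\log N)$.

## IV. Conclusion

Choosing the weights at query time costs nothing in the exponents of hashing-based search when there are $o(\log N)$ feature groups. Sublinear search remains possible up to $O(\log N)$ groups, which is the limit under OVC.

Our results are asymptotic. The constants are large, we report no experiments, and the indexes store the samples themselves rather than the short codes of [1]. Finding a practical version, and the exact trade-off for $G=\Theta(\log N)$, remain open.

## Appendix A: Proof of Lemma 2

At preprocessing, draw a standard Gaussian vector $a_j$ for each block, and sort the samples by $a_j^\top x_j$. For a query, put
$$\psi_j(x)=\omega_j\big(a_j^\top(u_j-x_j)\big)^2.$$
The positive values of $10^4m\,\psi_j(x)$ form $2m$ sorted lists, one on each side of each $a_j^\top u_j$. After locating $a_j^\top u_j$, we can access their entries by rank. A call to the given index with $S_0=S$ *succeeds* if it returns a sample with $D(x)\le cS$. The algorithm returns the best sample found in three steps.

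1. On each list, run a binary search that moves down after a success and up after a failure. Let $y$ be the best sample found.
2. If $y$ exists and $D(y)>0$, make calls at $D(y)(1+\epsilon)^{-i}$ for $0\le i\le\lceil\log_{1+\epsilon}(10^6cm)\rceil$.
3. Make a call at $S_{\min}/(2c)$. Here $S_{\min}$ is the least positive value of $\psi_j(x)/\|a_j\|^2$, or $1$ if there is none. It is read off from the heads of the lists.

This makes $\tilde O(1)$ calls. Let $x^*$ be a minimizer of $D$, and put $D^*=D(x^*)$. Given the $a_j$, all possible thresholds lie in a set of size $\tilde O(N)$ that is independent of the given index. After amplification and a union bound, with probability at least $0.99$ every call with $S\ge D^*$ succeeds. Assume this event.

Suppose $D^*>0$, and let $j$ be the block that contributes most to $D^*$. A squared standard Gaussian lies in $[10^{-4},10^2]$ with probability at least $0.98$. In that case,
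$$S^*=10^4m\,\psi_j(x^*)\in[D^*,10^6mD^*].$$
On the list containing $S^*$, calls fail only below $S^*$, so the binary search succeeds at some entry that is at most $S^*$. Hence $D^*\le D(y)\le10^6cmD^*$. One threshold in step 2 then lies in $[D^*,(1+\epsilon)D^*)$, which gives the required answer.

Suppose $D^*=0$. Almost surely, every sample with $D(x)>0$ has some $\psi_j(x)>0$, and so $D(x)\ge\psi_j(x)/\|a_j\|^2\ge S_{\min}$. Step 3 therefore returns a sample with $D(x)=0$. ∎

## Appendix B: Lemmas: Balanced Splits and Prefixes

**Lemma 3.** *Let $P$ be a multiset of $n\ge2$ points in a Euclidean space, let $\theta\in(0,1/2]$, and put $\beta=\theta/320$. One can draw a center $z$, a radius $R\ge0$, a partition $P=P_+\sqcup P_-$, and a map $\sigma$ from the space to $\{+,-\}$ with the following properties. Write $\ell(u)=\sqrt{\|u-z\|^2+R^2}$.*

*(a) More than $(1-\theta)n$ points of $P$ lie within distance $R$ of $z$.*

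*(b) $|P_+|,|P_-|\le(1-\beta)n$.*

*(c) For all $u$, all $x\in P$, and all $t>0$,*
$$\mathbb P\big(\ell(u)>t\ \text{ and }\ x\notin P_{\sigma(u)}\big)\le\frac{\|u-x\|}{\beta t}.$$

*The map $\sigma$ is evaluated with one inner product.*

(Proof) For $x\in P$, let $R(x)$ be the least radius of a closed ball around $x$ that contains more than $(1-\theta)n$ points. At least $\theta n$ points are at distance at least $R(x)$ from $x$.

A *trial* draws $z$ uniformly from $P$ and sets $R=R(z)$.

- If $R=0$, more than half of the points equal $z$. Put $\lfloor n/2\rfloor$ of them into $P_-$, put all other points into $P_+$, and let $\sigma\equiv+$.
- If $R>0$, draw a standard Gaussian $a$, let $\sigma(u)=\mathrm{sign}(a^\top(u-z;R))$, and partition $P$ by $\sigma$.

The trial is *accepted* if both parts have at least $\beta n$ points. We output the first accepted trial, so (a) and (b) hold.

We first show that a trial is accepted with probability at least $\beta$. With probability at least $1/4$, the center $z$ is among the $\lceil n/4\rceil$ points with the smallest values of $R(\cdot)$. Fix such a $z$. If $R=0$, the trial is accepted, so suppose $R>0$. At least $3n/4$ points have $R(x)\ge R$, and more than $n/2$ have $\|x-z\|\le R$. Hence at least $\theta n^2/4$ ordered pairs $(x,y)$ satisfy $\|x-z\|\le R\le\|x-y\|$.

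For such a pair, put $x'=(x-z)/R$, $y'=(y-z)/R$, and $r=\|x'-y'\|\ge1$. The angle $\phi$ between $(x';1)$ and $(y';1)$ satisfies
$$\sin^2\phi=\frac{r^2+\|x'\|^2\|y'\|^2-(x'^\top y')^2}{(1+\|x'\|^2)(1+\|y'\|^2)}\ge\frac{r^2}{2(1+(1+r)^2)}\ge\frac1{10}.$$
Thus $\phi\ge10^{-1/2}>\pi/10$, and the pair is separated with probability at least $1/10$ by Proposition 2.

Let $Y=\min(|P_+|,|P_-|)/n\le1/2$. At most $2n^2Y$ ordered pairs are separated, so $\mathbb EY\ge\theta/80=4\beta$. Since $\mathbb EY\le\beta+\frac12\mathbb P(Y\ge\beta)$, we get $\mathbb P(Y\ge\beta)\ge6\beta$. Multiplying by $1/4$ proves the claim.

For (c), consider one trial, and fix $z$ with $\ell(u)>t$. If $R>0$, the vector $(u-z;R)$ has length $\ell(u)$ and is at distance $\|u-x\|$ from $(x-z;R)$. When $\|u-x\|<\ell(u)$, their angle is at most $\arcsin(\|u-x\|/\ell(u))$. In all cases it is therefore at most $\pi\|u-x\|/\ell(u)$. If $R=0$, then $x\notin P_{\sigma(u)}$ forces $x=z$, and so $\|u-x\|/t>1$. Either way, the event in (c) has probability at most $\|u-x\|/t$ in one trial. Conditioning on acceptance multiplies this by at most $1/\beta$. ∎

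**Lemma 4.** *Let $\alpha\in(0,1]$, let $b\ge2$ be an integer, and put $\tau=1/(1-b^{-\alpha})\le2/\alpha$. Every list of $n$ items has a family $\mathcal F$ of nonempty sublists with the following properties.*

*(a) $\sum_{F\in\mathcal F}|F|^{1+\alpha}\le b\tau n^{1+\alpha}$.*

*(b) Every prefix is a disjoint union of members $F_i$ with $\sum_i|F_i|^\alpha\le\tau n^\alpha$. They are found in time $O(\log2n)$.*

(Proof) Put $t=\lfloor n/b\rfloor+1$. Level 0 consists of the nonempty prefixes whose lengths are multiples of $t$, of which there are fewer than $b$. Deleting the positions divisible by $t$ leaves disjoint runs of length at most $n/b$. Recurse on these runs to obtain the next levels.

The members at level $k$ have size at most $nb^{-k}$ and total size at most $bn$, which gives (a). A prefix consists of at most one level-0 member, followed by a prefix of a run. It therefore uses at most one member of each level, which gives (b). ∎

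## Appendix C: Proof of Theorem 1

Assume $S_0=1$. We use Lemma 3 with $\theta=1/2$, and set
$$\beta=\frac1{640},\qquad K=\frac2{\beta^2\zeta},\qquad A=\frac{2(K+1)^2}{\zeta}=O(\zeta^{-3}).$$

**Construction.** For $j\le m$, the structure $\mathcal T_j(P)$ is a binary tree whose root holds $P$. A node holding at least two samples applies Lemma 3 to their $j$-th blocks, with fresh randomness, and passes $P_+$ and $P_-$ to its children. A node holding one sample $x$ is a leaf, with $z=x_j$ and $R=0$. Every node sorts its samples by $\|x_j-z\|$ and builds $\mathcal T_{j+1}(F)$ for each member $F$ of the family in Lemma 4.

We call $\mathcal T_{m+1}(F)$ a *cell*. Let $z_1,\dots,z_m$ be the centers of the $m$ nodes through which it was created, and put $\Delta_j=\max_{x\in F}\|x_j-z_j\|$. For each $i\in\mathbb Z_{\ge0}^m$ with $\sum_ji_j\le mA/\zeta$, define
$$\omega'_j=\frac{\zeta(i_j+1)}{m\Delta_j^2}\qquad\text{for all }j\text{ with }\Delta_j>0.$$
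For each such $i$, the cell stores a Euclidean index with threshold $1+\zeta$ on the points
$$\big((\sqrt{\omega_j'}\,x_j)_{j:\Delta_j>0};\,0\big),\qquad x\in F.$$
These indexes are kept in a trie keyed by $i$. Their number is at most
$$\binom{m+\lfloor mA/\zeta\rfloor}{m}\le\big(e(1+A/\zeta)\big)^m.\tag{4}$$
The whole index consists of $\lceil3(e^mN)^\zeta\rceil$ independent copies of $\mathcal T_1(\mathcal X)$.

**Querying.** We guess how the distance of a near sample is divided among the blocks. A *guess* is a vector $k\in\mathbb Z_{\ge0}^m$ with $\sum_jk_j\le\zeta m$. There are $\binom{m+\lfloor\zeta m\rfloor}{m}\le(2e/\zeta)^{\zeta m}$ guesses. Each defines radii by
$$r_j^2=\frac{1+k_j}{\zeta m\,\omega_j},$$
with $r_j=\infty$ if $\omega_j=0$. For every copy and every guess, we start at the root. At a node for block $j$, we proceed as follows.

- If $\ell(u_j)>Kr_j$, move to the child $\sigma(u_j)$. If the node is a leaf, abandon this branch.
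- Otherwise, decompose the prefix $\{x:\|x_j-z\|\le(K+1)r_j\}$ by Lemma 4, and continue in $\mathcal T_{j+1}(F)$ for each piece $F$.

Every cell that is reached has $\Delta_j\le(K+1)r_j$ for all $j$. Hence
$$\sum_j\omega_j\Delta_j^2\le(K+1)^2\,\frac{m+\zeta m}{\zeta m}\le A.$$
The vector with entries $i_j=\lfloor m\omega_j\Delta_j^2/\zeta\rfloor$ is therefore among those stored. Whenever $\Delta_j>0$, it satisfies $0<(\omega_j'-\omega_j)\Delta_j^2\le\zeta/m$. Define
$$D'(x)=D(x)+\sum_{j:\Delta_j>0}(\omega_j'-\omega_j)\|z_j-x_j\|^2,$$
so that
$$D\le D'\le D+\zeta\quad\text{on }F.\tag{5}$$
Blocks with $\Delta_j=0$ are constant on $F$. By (2), we thus have on $F$
$$D'(x)=\sum_{j:\Delta_j>0}\omega_j'\|u_j'-x_j\|^2+s,\qquad u_j'=z_j+\frac{\omega_j}{\omega_j'}(u_j-z_j),$$
with an explicit $s\ge0$. So $D'$ is exactly the squared distance between the stored point and $((\sqrt{\omega_j'}\,u_j')_j;\sqrt s)$. We send this query to the stored index, and finally return the best sample found anywhere.

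**Correctness.** Suppose $D(x^*)\le1$. Then $k_j=\lfloor\zeta m\,\omega_j\|u_j-x_j^*\|^2\rfloor$ is a guess, and it satisfies $\|u_j-x_j^*\|\le r_j$ for all $j$. Fix this guess and one copy, and follow the branch containing $x^*$.

When the second rule applies, we have $\|x_j^*-z\|\le r_j+\ell(u_j)\le(K+1)r_j$, so $x^*$ is passed to the next block. At a leaf holding $x^*$, the second rule does apply, because $\ell(u_j)\le r_j$. Thus $x^*$ can be lost only through the event in Lemma 3(c) with $t=Kr_j$. Conditionally on the past, this has probability at most $1/(\beta K)=\beta\zeta/2$ at each node.

Each move to a child shrinks the current set by a factor $1-\beta$, and passing to the next block does not enlarge it. Over *all blocks together*, the branch therefore visits at most $m+\beta^{-1}\ln N$ nodes. So $x^*$ reaches a cell with probability at least
$$(1-\beta\zeta/2)^{m+\beta^{-1}\ln N}\ge(e^mN)^{-\zeta}.$$
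In that cell, $D'(x^*)\le1+\zeta$ by (5). With probability at least $2/3$, the Euclidean index returns a sample with $D(x)\le D'(x)\le c(1+\zeta)$. Some copy succeeds with probability at least $1-e^{-2}>2/3$.

**Space.** In one tree on $n$ samples, the sets $P_v$ at depth $t$ are disjoint and have size at most $(1-\beta)^tn$. Hence
$$\sum_v|P_v|^{1+\alpha}\le\frac{n^{1+\alpha}}{1-(1-\beta)^\alpha}\le\frac{n^{1+\alpha}}{\alpha\beta}.$$
By Lemma 4(a) and induction, the sets $F$ on which one copy builds a structure $\mathcal T_{j+1}$ satisfy
$$\sum_F|F|^{1+\alpha}\le\Big(\frac{b\tau}{\alpha\beta}\Big)^jN^{1+\alpha}.$$
These bounds control the total size of the trees and of the cells. Multiplying by $U$, by (4), and by the number of copies, and using $\tau\le2/\alpha$, gives the stated space.

**Time.** Fix a copy and a guess. The sets entered after block $j$ are nonempty and pairwise disjoint. By Lemma 4(b) and induction, they satisfy $\sum|F|^\alpha\le\tau^jN^\alpha\le\Lambda_2$. There are thus at most $\Lambda_2$ of them, and Hölder's inequality gives
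$$\sum|F|^\rho\le\Lambda_2^{1-\rho}N^\rho.$$
Walking down one tree costs $\tilde O(1)$, and processing a cell costs $\tilde O(V|F|^\rho)$. There are $O(\Lambda_1)$ pairs of a copy and a guess, which gives the stated time. ∎

## Appendix D: Proof of Theorem 3

By Lemmas 1 and 2, it suffices to solve $c$-ANNS for weighted distances with $S_0=1$ and $m\le C\log N$, for arbitrary constants $c>1$ and $C$. Let $\theta$ be a small constant, to be chosen in terms of $c$, $C$, and $\delta$. Put
$$\beta=\frac\theta{320},\quad\varphi=\frac{\theta\beta}4,\quad K=\frac1{\beta\varphi},\quad B=2K^2,\quad c'=\frac{c+B}{1+B},\quad\xi=\frac12\Big(1-\frac1{\sqrt{c'}}\Big)^2.$$
As $\theta\to0$, we have $\xi=\Theta(\theta^{12})$, so we may assume $\xi\le\varphi/2$. Below, constants implied in *exponents* depend only on $c$ and $C$.

**Construction.** We build a tree whose root holds $\mathcal X$. A node with at most $\sqrt N$ samples is a leaf. Any other node $v$, holding a set $P_v$ of size $n$, applies Lemma 3 with parameter $\theta$ to every block. This gives $z_j$, $R_j$, $P_\pm^j$, $\sigma_j$, and $\ell_j$. The node also draws a uniformly random block $j_v$, independently.

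Let $Z(x)=\{j:\|x_j-z_j\|>R_j\}$, and call $x$ *regular* if $|Z(x)|\le2\theta m$. By Lemma 3(a), $\sum_x|Z(x)|\le\theta mn$, so at most $n/2$ samples are irregular. The children of $v$ are the nonempty sets obtained by dividing each of $P_+^{j_v}$ and $P_-^{j_v}$ into regular and irregular samples. The height is at most $H=\lceil\beta^{-1}\ln N\rceil$, and there are $\tilde O(\sqrt N)$ nodes.

**Traversal.** At an internal node, define the set of *live* blocks by
$$J=\{j:\omega_j\ell_j(u_j)^2>K^2/m\}.$$

- If $|J|\le\theta m$, the regular samples are *delivered* at this node, and we visit the irregular children.
- If $|J|>\theta m$ and $j_v\in J$, we visit the children on the side $\sigma_{j_v}(u_{j_v})$.
- Otherwise, we visit all children.

At a visited leaf, all samples are delivered.

**Searching the delivered samples.** Group the regular samples of an internal node by the value $Z$ of $Z(x)$. Fix a group and a set $J$ with $|J|\le\theta m$, and let $I$ be the complement of $Z\cup J$. For $j\in I$, write $x_j=z_j+R_j\hat x_j$ with $\|\hat x_j\|\le1$, taking $\hat x_j=0$ if $R_j=0$. For a query with live set $J$, define
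$$f_j=\big(1;\ \sqrt2\,\hat x_j;\ \|\hat x_j\|^2\big),\qquad p_j=\omega_j\big(\|u_j-z_j\|^2;\ -\sqrt2R_j(u_j-z_j);\ R_j^2\big).$$
Then
$$p_j^\top f_j=\omega_j\|u_j-x_j\|^2,\qquad\|f_j\|\le2,\qquad\|p_j\|=\omega_j\ell_j(u_j)^2\le K^2/m.$$
The vectors $f=(f_j)_{j\in I}/(2\sqrt m)$ and $p=-\sqrt m\,(p_j)_{j\in I}/K^2$ thus lie in the unit ball, and (3) gives
$$K^2\|p^\flat-f^\sharp\|^2=B+\sum_{j\in I}\omega_j\|u_j-x_j\|^2.$$
On this group, $D+B$ is therefore a weighted distance on at most $3\theta m+1$ blocks, namely those in $Z\cup J$ and the block $f^\sharp$. These blocks depend on the query only through $J$.

For every group and every such $J$, we store the index of Theorem 1 with $b=2$, $\alpha=\theta$, and $\zeta=\xi^2$. Its Euclidean component is Proposition 1 with factor $\sqrt{c'}$, $\rho_u=0$, and $\rho_q=1-2\xi$. We can thus take $U=O(dN^\theta)$, $V=O(d)$, and $\rho=1-\xi$. Since $1+\zeta\le\sqrt{c'}$, the resulting factor is at most $c'$. If the group contains a sample with $D\le1$, a call with $S_0=1+B$ returns one with $D\le c$, with probability at least $2/3$.

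The numbers of possible sets $Z$ and $J$ are each at most
$$\Pi=(e/2\theta)^{2\theta m}\le N^{O(\theta\log(1/\theta))}.$$
Since $\zeta=\Theta(\theta^{24})$, Theorem 1 bounds the space at the node by $\tilde O(nN^{O(\theta\log(1/\theta))})$. By Hölder's inequality, querying all groups takes time
$$\tilde O\big(\Lambda_1(\Lambda_2\Pi)^\xi n^{1-\xi}\big),$$
where, up to constant factors, $\Lambda_1\le N^{O(\xi^2\log(1/\xi))}$ and $\Lambda_2\Pi\le N^{O(\theta\log(1/\theta))}$. For small $\theta$, this time is
$$\tilde O\big(N^{\xi/2}|P_v|^{1-\xi}\big).\tag{6}$$
A linear scan of a leaf also obeys (6).

**Decay of the work.** Consider a visited internal node of size $n$, and let $n'$ be the total size of its visited children. If $|J|\le\theta m$, then $n'\le n/2$. Otherwise, $j_v$ is live with probability at least $\theta$, and in that case $n'\le(1-\beta)n$. Hence $\mathbb En'\le(1-4\varphi)n$. There are at most four children, so by concavity the sizes $n_i$ of the visited ones satisfy
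$$\mathbb E\sum_in_i^{1-\xi}\le4^\xi(1-4\varphi)^{1-\xi}n^{1-\xi}\le e^{-2\varphi}n^{1-\xi}\le(1-\varphi)n^{1-\xi}.$$
By induction on the depth $k$,
$$\mathbb E\sum_{v\text{ visited at depth }k}|P_v|^{1-\xi}\le(1-\varphi)^kN^{1-\xi}.\tag{7}$$

**Survival of a near sample.** Suppose $D(x^*)\le1$. At a visited node holding $x^*$, this sample is lost only if $j_v$ is live and $x^*$ lies on the side not visited. Apply Lemma 3(c) with $t=K/\sqrt{m\omega_j}$ to each block with $\omega_j>0$. By the Cauchy–Schwarz inequality, the conditional probability of a loss is at most
$$\frac1m\sum_j\frac{\sqrt{m\omega_j}\,\|u_j-x_j^*\|}{\beta K}\le\frac{\sqrt{D(x^*)}}{\beta K}\le\varphi.$$

Let $s_k$ be the probability that $x^*$ lies in a visited node at depth $k$, and let $t_k$ be the probability that it is delivered at that depth. Then $s_0=1$, $s_{H+1}=0$, and $s_{k+1}\ge(1-\varphi)s_k-t_k$. Dividing by $(1-\varphi)^{k+1}$ and summing over $k$ gives $\sum_{k\le H}t_k(1-\varphi)^{-k-1}\ge1$. Consequently, some $k\le H$ satisfies
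$$t_k\ge\frac{(1-\varphi)^{k+1}}{H+1}.\tag{8}$$

**The complete index.** For each $k=0,\dots,H$, build $\lceil3(H+1)(1-\varphi)^{-k-1}\rceil$ independent trees. In the trees assigned to $k$, search only the samples delivered at depth exactly $k$. By (8), the success probability is at least $1-e^{-2}$. By (6) and (7), these searches take expected total time $\tilde O(N^{1-\xi/2})$.

The number of trees is $\tilde O(e^{2\varphi H})=\tilde O(N^{\theta/2})$, so the traversals take time $\tilde O(N^{(1+\theta)/2})$. The nodes at one depth of a tree are disjoint, so the total space is $\tilde O(N^{1+O(\theta\log(1/\theta))})$. A sufficiently small $\theta$ proves the theorem with $\xi_0=\xi/2$. ∎

## Appendix E: Proof of Theorem 5

Let $\nu=2^{\lceil6\log N/G\rceil}$. Then $\nu^{G/3}\ge N^2$ and $\log\nu\le7\log N/G$. Take one coordinate per group, and draw the samples independently and uniformly from $\{1,\dots,\nu\}^G/(\nu\sqrt G)$. Let $x$ be the first sample, and let $J$ be a uniformly random set of groups.

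The query has uniform L2 weights on $J$. It agrees with $x$ on $J$ and takes a fixed value elsewhere, so it is a function of $y=(J,x_J)$. If $J=\emptyset$, no list is assigned. With probability at least $1-e^{-G/18}-1/N\ge5/6$, we have $|J|\ge G/3$ and no other sample agrees with $x$ on $J$. In that case $x$ is the only correct answer, whatever $c$ is. Hence $x$ lies in an assigned list with probability at least $1/2$.

Let $T_r$ be the noise operator that keeps each coordinate with probability $r$ and resamples it otherwise. The General Hypercontractivity Theorem [20, Chapter 10] states that, on a product of uniform $\nu$-point spaces,
$$\|T_rf\|_{L^2}\le\|f\|_{L^{p/(p-1)}}\qquad\text{whenever }p>2\text{ and }0\le r\le(p-1)^{-1/2}\nu^{1/p-1/2}.$$
Put $t=1/(10\log\nu)$, and define $p$ by $1/2-1/p=t$. Then $p\le5/2$ and $\nu^{-t}=2^{-1/10}$, so $r=1/\sqrt2$ is allowed.

Fix the randomness of the index. Let $f$ be the indicator of $A_i$, let $a_i=\mathbb Ef$, and let $b_i$ be the probability that list $i$ is assigned to the query. We have
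$$\big\|\mathbb E[f(x)\mid y]\big\|_{L^2}^2=\langle f,T_{1/2}f\rangle=\|T_{1/\sqrt2}f\|_{L^2}^2.$$
By the Cauchy–Schwarz inequality and hypercontractivity,
$$\mathbb P(x\in A_i\text{ and list }i\text{ is assigned})\le a_i^{1/2+t}b_i^{1/2}=(a_ib_i)^t\,a_i^{1/2}\,b_i^{1/2-t}.$$

Now average over the randomness of the index. The other $N-1$ samples are independent of the query, so
$$\mathbb E\sum_ia_i\le\frac\Sigma N,\qquad\mathbb E\sum_ib_i\le Q,\qquad\mathbb E\sum_ia_ib_i\le\frac Q{N-1}.$$
A union bound over $i$ and Hölder's inequality give
$$\frac12\le\Big(\frac Q{N-1}\Big)^t\Big(\frac\Sigma N\Big)^{1/2}Q^{1/2-t}.$$
Therefore $\Sigma Q\ge\frac14N(N-1)^{2t}\ge\frac18N^{1+2t}\ge\frac18N\,2^{G/35}$. ∎
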